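\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm, left=3cm, right=2cm, bottom=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VL}{V_{\rm Lip}}

\title{Non-computability of Lipschitz bounds and of the optimal value in the basic problem of calculus of variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the basic problem of calculus of variations with fixed end-points and a polynomial Lagrangian with rational coefficients, coercive and strongly convex in the velocity. If all solutions are Lipschitzian, an algorithm always finds a Lipschitz constant. However, this constant has no computable a priori bound, even in dimension ten and fixed degree, and neither has the complexity of approximating the optimal value. Deciding Lipschitzian regularity is equivalent to the halting problem, and absence of the Lavrentiev gap is $\Pi^0_2$-complete. We also construct a single problem of this kind whose optimal value is a non-computable number, and in which every computable curve misses that value by more than one.
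\end{abstract}

\section{Introduction}

Tonelli's conditions guarantee that the basic problem of calculus of variations has an absolutely continuous solution, but not that it has a Lipschitzian one. Lavrentiev \cite{Lav} and Mani\`a \cite{Man} found functionals whose infimum over Lipschitzian curves exceeds the true infimum. Ball and Mizel \cite{BM} showed that this gap occurs for polynomial Lagrangians that are coercive and strongly convex in the velocity. Many additional conditions are known to give Lipschitzian regularity or absence of the gap (see, e.g., \cite{CV,DF,Mar}).

Oliveira and Smirnov \cite{OS} observed that the regularity proof of Clarke and Vinter \cite{CV} does not produce a Lipschitz constant. They found an explicit one under the condition
\begin{equation}\label{OS}
|\nabla_{(t,x)}L|\le {\rm const}\,(L+1),
\end{equation}
and used it to bound, in terms of the data, the work needed to solve a convex problem. Bettiol and Mariconda \cite{BeM} later obtained explicit constants under a similar condition on the time variable alone. For problems with a gap there are convergent numerical methods \cite{BK,Li,CO}. One would like to know how far this approach can go. Is there an explicit Lipschitz bound covering all problems with regular solutions? Can the gap be recognized from the data? Can the optimal value always be found with a prescribed accuracy?

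We show that the answer to all three questions is negative, already for polynomial Lagrangians satisfying (\ref{OS}) locally near every point $(t,x)$ but one. What remains true in general is an a posteriori statement: whenever all solutions are Lipschitzian, a finite computation proves it and yields a constant.

The negative results come from making every curve of moderate action execute a counter program. The construction uses several known devices. Its clock is the singular term of Mani\`a and Ball--Mizel. Two alternately frozen registers were used by Branicky \cite{Br} to iterate a map by a differential equation. Coding counters by powers of $1/2$ and performing infinitely many steps in finite time come from the theory of hybrid systems \cite{HKPV,AM}. The closest recent result is Korda's theorem \cite{Ko} that Lyapunov stability of polynomial vector fields is undecidable. Our difficulty is that there is no differential equation or constraint to program: all curves are admissible, and a finite penalty, convex in the velocity, has to enforce infinitely many steps. Non-computable optimal points of computable functions have been known since Specker \cite{Sp}, and we use the same kind of argument with inseparable sets. In such examples, however, the optimal value is computable and is approached by computable points. Here both properties fail.

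\section{Main results}

We write $|x|$ and $\langle x,y\rangle$ for the Euclidean norm and inner product, and $d(x,Z)$ for the distance from a point to a set. A curve is \emph{computable} if an algorithm approximates its values at rational times with any requested accuracy. Let $\varphi_e$ be the partial function computed by the $e$-th Turing machine. Put
$$
H_0=\{e\mid \varphi_e(e)=0\},\qquad H_1=\{e\mid \varphi_e(e)\mbox{ is defined and nonzero}\}.
$$
For $e\in H_0\cup H_1$ let $T(e)$ be the number of steps in the computation of $\varphi_e(e)$.

\subsection{Lipschitzian regularity of solutions}

Consider the problem
\begin{equation}\label{P}
J(x)=\int_{-1}^1L(t,x(t),\dot x(t))\,dt\to\inf,\qquad x(-1)=b_-,\quad x(1)=b_+ .
\end{equation}
Admissible curves are the absolutely continuous functions $x:[-1,1]\to\R^n$ with these end-points. We call (\ref{P}) a \emph{polynomial problem} if $b_\pm$ are rational, $L$ is a polynomial with rational coefficients, and

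\medskip
\noindent (C) the function $L(t,x,u)-|u|^2$ is nonnegative and convex in $u$.
\medskip

Such a problem has a solution. Denote the optimal value by $V$ and the infimum over Lipschitzian admissible curves by $\VL$. The problem is \emph{regular} if all its solutions are Lipschitzian.

\begin{theorem}\label{th1}
There is an algorithm which, given a polynomial problem, stops if and only if the problem is regular, and then returns a common Lipschitz constant of all its solutions. There is also an algorithm which finds $V$ with any requested accuracy for every polynomial problem with $V=\VL$.
\end{theorem}

All the problems constructed below have $n=10$ and
\begin{equation}\label{L}
L(t,x,u)=|u|^2+\lambda Q(t,x,u)+\lambda^{-1}(t^2+|x|^2)^m|u|^{2m},
\end{equation}
where $\lambda>0$ and the polynomial $Q\ge0$ is convex and homogeneous of degree $2m$ in $u$. Because of the last term, (\ref{OS}) holds near every $(t,x)\ne(0,0)$, uniformly in $u$.

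\begin{theorem}\label{th2}
There are an integer $K_0$ and a computable sequence of polynomial problems $P_e$ of the form (\ref{L}), differing only in $\lambda$ and $b_\pm$, with the following properties.
\begin{enumerate}
\item If $e\in H_0\cup H_1$, then all solutions of $P_e$ are real analytic, and every admissible curve with $J(x)\le V+1$ satisfies $\|\dot x\|_\infty\ge16^{T(e)}$.
\item If $e\notin H_0\cup H_1$, then $\VL\ge V+1$.
\item If $e\in H_0$, then $V\le K_0$. If $e\in H_1$, then $V\ge K_0+3$.
\end{enumerate}
\end{theorem}

By Theorems \ref{th1} and \ref{th2}, deciding regularity is equivalent to the halting problem. Deciding whether there is a gap is strictly harder.

\begin{theorem}\label{th3}
The set of polynomial problems with $V=\VL$ is $\Pi^0_2$-complete. This remains true for problems of the form (\ref{L}) with $n=10$ and one fixed $Q$.
\end{theorem}

Thus neither this set nor its complement is computably enumerable. No effective list of algorithmically verifiable sufficient conditions can cover all polynomial problems without a gap, or all those with a gap.

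\subsection{Complexity bounds}

The \emph{size} of a polynomial problem is the number of bits in its data.

\begin{corollary}\label{cor}
Let $f:\mathbb N\to\mathbb N$ be any computable function. There is a regular polynomial problem, of some size $s$, none of whose solutions satisfies $\|\dot x\|_\infty\le f(s)$. No algorithm finds $V$ with error at most $1$ within $f(s)$ steps for all regular polynomial problems of every size $s$.
\end{corollary}

{\it Proof}. If the first assertion were false, $T(e)$ would have a computable bound, and $H_0\cup H_1$ would be decidable. If the second were false, we could run the algorithm on $P_e$ for $f(s)$ steps and check whether it has returned a number greater than $K_0+3/2$. This would give a decidable set containing $H_1$ and disjoint from $H_0$. Both conclusions contradict Proposition \ref{pr3} below. \qed

\medskip
Without regularity, even an individual problem can be unsolvable.

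\begin{theorem}\label{th4}
There is a polynomial problem with $n=10$ such that
\begin{enumerate}
\item every computable admissible curve satisfies $J(x)>V+1$;
\item the number $V$ is not computable. More precisely, the set of rationals less than $V$ is Turing equivalent to the halting problem.
\end{enumerate}
\end{theorem}

For this problem, no algorithm producing approximations that converge to $V$ has a computable rate of convergence.

\section{Proofs of main results}

We begin with the classical facts used in the proofs.

\subsection{Background notes}

\begin{proposition}[Tonelli, see \cite{BGH}]\label{pr1}
In a polynomial problem, the admissible curves with $J(x)\le c$ form a compact set in the uniform norm. Hence, if a uniformly closed set contains no solution, the infimum of $J$ over it is greater than $V$.
\end{proposition}

\begin{proposition}[Tarski \cite{Ta}]\label{pr2}
It is decidable whether a set given by a first-order formula in real variables, built from polynomial inequalities with rational coefficients, is empty.
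\end{proposition}

\begin{proposition}[see \cite{So}]\label{pr3}
The sets $H_1$ and $H_0\cup H_1$ are equivalent to the halting problem. No decidable set contains $H_1$ and is disjoint from $H_0$. The set of those $e$ for which $\varphi_e$ has infinite domain is $\Pi^0_2$-complete.
\end{proposition}

A \emph{polygon} is a piecewise affine admissible curve with rational vertices. Its action is rational. By dominated convergence, the infimum of $J$ over polygons is $\VL$.

A \emph{program} has finitely many states, two counters, and finitely many instructions. A \emph{configuration} is either a triple $(q,\mu_1,\mu_2)$, with $q$ a state and $\mu_1,\mu_2\ge0$ integers, or the exit symbol $*$. An instruction specifies a state $q$, a counter $i$, and one of the tests $\mu_i=0$, $\mu_i>0$. It is \emph{applicable} to the configurations with state $q$ that pass the test. It either leads to $*$, or changes the state to some $q'$ and adds $\Delta_i\in\{-1,0,1\}$ to $\mu_i$, with $\Delta_i\ge0$ if the test is $\mu_i=0$. We put $\Delta_{3-i}=0$. Several instructions may be applicable to one configuration, but they must then lead to different states, $*$ being counted as a state.

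A \emph{run} on input $N$ is a finite or infinite sequence $\gamma_0=(q_0,N,0),\gamma_1,\dots$, where $q_0$ is the initial state and $\gamma_k$ is obtained from $\gamma_{k-1}$ by an applicable instruction $j_k$. Its \emph{length} is the number of steps. A run is \emph{complete} if it is infinite or ends with $*$.

\begin{proposition}[Minsky {\cite[Ch.~14]{Mi}}]\label{pr4}
Any algorithm with input $e$ can be executed by a deterministic program with input $N=2^e$, each step of the algorithm being replaced by a finite nonempty sequence of steps of the program.
\end{proposition}

Since the simulation is step by step, we may insert free choices, idle steps and exits between the steps of the algorithm.

\subsection{Proof of Theorem \ref{th1}}

An admissible curve with $\int|\dot x|^2dt\le c$ satisfies $|x(t)-x(s)|\le\sqrt{c|t-s|}$. Given a rational $c\ge0$ and an integer $M\ge1$, compute an integer $\Lambda=\Lambda(M,c)\ge1$ which is a Lipschitz constant of $L$ and $\nabla_uL$ with respect to $(t,x)$ on the set
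$$
|t|\le1,\qquad |x-b_-|\le\sqrt{2c},\qquad |u|\le M+1 .
$$
The first lemma is a quantitative form of Tonelli's partial regularity theorem (cf.\ \cite{CV,Fe}).

\begin{lemma}\label{lemA}
Let $c$ be the action of the affine admissible curve, and let $h_M=1/(4\Lambda(M+3))$. If a solution $\hat x$ satisfies $|\hat x(s+h_M)-\hat x(s)|\le Mh_M$, then $|\dot{\hat x}|\le M+1$ almost everywhere on $[s,s+h_M]$.
\end{lemma}

{\it Proof}. Take any interval $I=[s',s'+h]$, $h\le h_M$, on which the mean velocity $p$ of $\hat x$ satisfies $|p|\le M+1$. Let $g$ be the chord, $\phi=\hat x-g$, and $\varepsilon^2=h^{-1}\int_I|\dot\phi|^2dt$. Then $|\phi|\le\int_I|\dot\phi|dt\le h\varepsilon$. By (C),
$$
L(t,\hat x,\dot{\hat x})\ge L(t,g,p)-\Lambda h\varepsilon+\langle\nabla_uL(t,\hat x,p),\dot\phi\rangle+|\dot\phi|^2 .
$$
The vector $\nabla_uL(t,\hat x(t),p)$ differs from its value at $s'$ by at most $\Lambda h(M+2+\varepsilon)$, and $\int_I\dot\phi\,dt=0$. Integrating and using the optimality of $\hat x$, we get $\varepsilon\le\Lambda h(M+3+\varepsilon)$. Hence $\varepsilon\le h/(2h_M)$.

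The mean velocities on the two halves of $I$ differ from $p$ by at most $\varepsilon$. By induction, the mean velocity on each dyadic subinterval of $[s,s+h_M]$ has norm at most $M+\frac12+\frac14+\dots=M+1$. The Lebesgue differentiation theorem gives the result. \qed

\medskip
A \emph{grid condition} is a requirement $(x(t_1),\dots,x(t_l))\in\Gamma$, where the times are rational and $\Gamma$ is a closed semialgebraic set defined over $\mathbb Q$. The next lemma uses truncation of the integrand, as does the method of \cite{Li}.

\begin{lemma}\label{lemB}
There is an algorithm which, given a polynomial problem, a grid condition and a rational $c$, stops if and only if $J(x)>c$ for all admissible curves satisfying the condition.
\end{lemma}

{\it Proof}. We may assume $c\ge0$. The functions
$$
L_M(t,x,u)=\max_{|p|\le M}\big(L(t,x,p)+\langle\nabla_uL(t,x,p),u-p\rangle\big)
$$
are semialgebraic and convex in $u$, and they increase to $L$. For $|x-b_-|\le\sqrt{2c}$ they are Lipschitzian in $(t,x)$ with constant $\Lambda(1+M+|u|)$. Suppose $\int|\dot x|^2dt\le c$. If we freeze $(t,x(t))$ at the left end of each cell of a uniform grid of step $h$, then $\int L_M\,dt$ changes by at most $\Lambda(h+\sqrt{ch})(2+2M+\sqrt{2c})$. Choose a grid containing the times of the grid condition for which this bound is at most $1/M$.

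Let $\Sigma_M$ be the system in the nodal values $x_i$ consisting of the end-point conditions, the grid condition, and
$$
\sum h|u_i|^2\le c,\qquad \sum hL_M(t_i,x_i,u_i)\le c+\frac1M,\qquad u_i=\frac{x_{i+1}-x_i}h .
$$
The algorithm tests $\Sigma_1,\Sigma_2,\dots$ by Proposition \ref{pr2} and stops at the first inconsistent system.

If a curve with $J\le c$ satisfies the grid condition, its nodal values solve every $\Sigma_M$, by Jensen's inequality. Conversely, suppose that every $\Sigma_M$ has a solution. The piecewise affine interpolants satisfy $\int|\dot x|^2dt\le c$ and $\int L_M\,dt\le c+2/M$. A subsequence converges uniformly, with derivatives converging weakly in $L_2$, to an admissible curve $x$ satisfying the grid condition. By monotonicity in $M$ and lower semicontinuity, $\int L_M(t,x,\dot x)dt\le c$ for all $M$. Thus $J(x)\le c$. \qed

\medskip
{\it End of the proof of Theorem \ref{th1}}. Let $\Gamma_M$ be the condition that the mean velocity has norm at least $M$ on some cell of the uniform grid of step $h_M$. Run the algorithm of Lemma \ref{lemB} with $\Gamma_M$ and $c=J(g)$, in parallel for all $M$ and all polygons $g$. If one of these computations stops, no solution satisfies $\Gamma_M$. By Lemma \ref{lemA}, $M+1$ is then a common Lipschitz constant.

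Conversely, let the problem be regular. The open sets of curves violating $\Gamma_M$, $M=1,2,\dots$, cover the compact set of solutions. Taking a finite subcover and applying Lemma \ref{lemA}, we see that the solutions have a common Lipschitz constant. Hence some $\Gamma_M$ is satisfied by no solution. By Proposition \ref{pr1} and the equality $V=\VL$, the computation stops for a suitable $g$.

Finally, to find $V$ with a rational accuracy $\varepsilon$, use Lemma \ref{lemB} to search for a polygon $g$ with $V>J(g)-\varepsilon$. It exists if $V=\VL$. \qed

\subsection{Proof of Theorem \ref{th2}}

We attach a polynomial problem to a program and an input $N$. The same construction is used for Theorems \ref{th3} and \ref{th4}.

Put $\theta=2^{-8}$, so that $\theta^{5/4}=\theta/4$ and $\theta^{1/2}=1/16$. One state, other than $q_0$, is called \emph{heavy} and the rest are \emph{light}. We assume that in every run any two heavy configurations are separated by at least two light ones. The light states receive distinct weights $W_q\in\{2,4,\dots,W_0\}$. The heavy state receives an even weight $W\ge8\theta^{-2}W_0$. Write $W(\gamma)$ for the weight of the state of $\gamma$, and set $W(*)=1$.

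Vectors in $\R^3$ have coordinates numbered $0,1,2$. The \emph{code} of a configuration is
$$
\xi(q,\mu_1,\mu_2)=(1,\;W_q+2^{-\mu_1},\;W_q+2^{-\mu_2}),\qquad \xi(*)=(1,0,0).
$$
Codes with different states differ by at least $1$ in coordinate $1$. For an instruction $j$ leading from $q$ to $q'$ define a linear map $A_j$ by
$$
(A_jy)_0=\theta y_0,\qquad (A_jy)_i=\theta\big(W_{q'}y_0+2^{-\Delta_i}(y_i-W_qy_0)\big),\quad i=1,2 .
$$
For an instruction leading to $*$ put $A_jy=(\theta y_0,0,0)$. If $j$ takes $\gamma$ to $\gamma'$, then $A_j\xi(\gamma)=\theta\xi(\gamma')$.

If $j$ tests counter $i$ in state $q$, put $G_j(y)=(y_i-\alpha y_0)(\alpha'y_0-y_i)$. Here $(\alpha,\alpha')=(W_q+\frac34,W_q+\frac32)$ for the test $\mu_i=0$, and $(\alpha,\alpha')=(W_q-\frac12,W_q+\frac34)$ for the test $\mu_i>0$. Then $G_j(y)\le y_0^2$, and
\begin{equation}\label{guard}
G_j(\xi(\gamma))\ge\tfrac18\ \mbox{ if $j$ is applicable to $\gamma$},\qquad G_j(\xi(\gamma))\le-\tfrac18\ \mbox{ otherwise}.
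\end{equation}

Write $x=(r,a,w,v,y,z)\in\R^4\times\R^3\times\R^3$, and let $u_y,u_z$ be the corresponding parts of $u$. Let $\nu\ge1$ be the number of instructions, $D=4(2\nu+1)$, and $m=24D$. Define
\begin{align*}
S_j^+&=|z-A_jy|^2+(2r+a-\tfrac52z_0)^2+(w^2-G_j(y))^2,\\
S_j^-&=|y-A_jz|^2+(2r-a-\tfrac52y_0)^2+(w^2-G_j(z))^2,\\
S&=(a^2-r^2)^2\prod_jS_j^+S_j^-,\qquad R=(v^2-y_1^2-z_1^2)^2,\\
F&=(r^3-t^2)^2+R+S,\\
Q&=F\,|u|^{2m}+(a-r)^2|u_y|^{2m}+(a+r)^2|u_z|^{2m}.
\end{align*}
The Lagrangian is (\ref{L}) with
$$
\lambda=K\eta^{-6m},\qquad \eta=2^{-N}\omega,\qquad K=4C_0W^2+1 .
$$
Here $C_0$ is the absolute constant of Lemma \ref{model}, and $\omega>0$ is a small rational number. The end-points $b_\pm$ have the coordinates
$$
r=a=1,\qquad w=0,\qquad y=0,\qquad z=\xi(\gamma_0),\qquad v=\pm z_1 .
$$
Condition (C) is clearly satisfied.

The program will be executed as $|t|$ decreases from $1$ to $0$. The variable $r\approx|t|^{2/3}$ is a clock. The register $y$ can move only when $a\approx r$, and the register $z$ only when $a\approx-r$. The switch $a$ can pass between these positions only if one register holds the successor of the other. The variable $v$ must change sign, and it can do so only after an exit or after infinitely many steps.

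Below, the positive constants $C$ and $c$, and those implied by $O(\cdot)$, depend only on the program and on $W$. We take $\omega$ small enough for the finitely many comparisons with such constants that occur. Thus $\omega$ does not depend on $N$.

Let $Z$ and $Z'$ be the zero sets of $S$ and $R$. A quadratic form $g$ satisfies $d(x,\{g=0\})\le C|g(x)|^{1/2}$. To see this, write $g=|x'|^2-|x''|^2$ in suitable linear coordinates and shorten the longer of $x',x''$. Also, the linear expressions in $S_j^\pm$ can be taken as coordinates independent of the variables of its quadratic form. Consequently,
\begin{equation}\label{loj}
f(x)\ge c\min\{1,d(x,\{f=0\})\}^4
\end{equation}
for $f=R$ and for each of the $2\nu+1$ \emph{factors} $(a^2-r^2)^2$, $S_j^\pm$ of $S$.

A \emph{half-curve} is an absolutely continuous $x:[0,1]\to\R^{10}$ with $x(1)\in\{b_+,b_-\}$. Its action is $J_+(x)=\int_0^1L\,dt$. Since $L$ is even in $t$ and in $u$, the action of an admissible curve is the sum of the actions of its halves $x(t)$ and $x(-t)$. A half-curve with $v(0)=0$ can be joined to its image under $v\mapsto-v$, which has the same action. Therefore
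\begin{equation}\label{glue}
V\le2J_+(x)\quad\mbox{if }v(0)=0,
\end{equation}
and $\VL\le2J_+(x)$ if this half-curve is also Lipschitzian. We write $\zeta_k$ for the register $z$ when $k$ is even and for $y$ when $k$ is odd.

\begin{lemma}\label{stab}
Given a run and vectors $p_k\in\R^3$, put $\epsilon_0=p_0-\xi(\gamma_0)$ and $\epsilon_k=p_k-A_{j_k}p_{k-1}$. If $|\epsilon_l|\le\delta(\theta/4)^l$ for $l\le k$, then $|p_k-\theta^k\xi(\gamma_k)|\le C2^N\delta\theta^k$.
\end{lemma}

{\it Proof}. Let $\gamma_l=(q,\mu_1,\mu_2)$ and $\gamma_k=(q',\mu_1',\mu_2')$. The map $\theta^{l-k}A_{j_k}\cdots A_{j_{l+1}}$ preserves $y_0$ and replaces $y_i$ by $W_{q'}y_0+2^{\mu_i-\mu_i'}(y_i-W_qy_0)$. Since $\mu_i\le N+l$, its norm is at most $C2^{N+l}$. If $\gamma_k=*$, its norm is $1$. It remains to use the identity $p_k-\theta^k\xi(\gamma_k)=\sum_{l\le k}A_{j_k}\cdots A_{j_{l+1}}\epsilon_l$. \qed

\medskip
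We now pass from runs to curves. Take a complete run, an index $k\ge1$, and vectors $p_{k-1},p_k,\dots$ such that
\begin{equation}\label{orbit}
p_l=A_{j_l}p_{l-1}\quad(l\ge k),\qquad p_l=\theta^l(\xi(\gamma_l)+O(\omega))\quad(l\ge k-1).
\end{equation}
Put $\rho_l=(p_l)_0$. By (\ref{guard}), $G_{j_l}(p_{l-1})\ge\theta^{2l-2}/10$. The \emph{model curve} is defined for $t^{2/3}\le\frac52\rho_k$ as follows, with any fixed choice of the two signs. Put $r=t^{2/3}$ and $v=\pm(y_1^2+z_1^2)^{1/2}$. On the \emph{switching interval} $\frac56\rho_l\le r\le\frac52\rho_l$, $l\ge k$, put
$$
\zeta_{l-1}=p_{l-1},\qquad \zeta_l=p_l,\qquad a=(-1)^l(\tfrac52\rho_l-2r),\qquad w=\pm G_{j_l}(p_{l-1})^{1/2}.
$$
Between consecutive switching intervals let $(a,w,y,z)$ be affine in $r$. If the run is infinite, put $x(0)=0$. If it ends with $\gamma_l=*$, then for $\frac12\rho_l\le r\le\frac56\rho_l$ keep $a=(-1)^lr$, $\zeta_l=p_l$ and $w$ constant, and move the other register affinely to zero. For all smaller $t$ keep the whole of $x$, including $r$, constant.

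When $k=1$ and $p_0=\xi(\gamma_0)$, we can also interpolate in the same way between $b_+$ and the first switching interval. This gives a model half-curve.

\begin{lemma}\label{model}
There is an absolute integer $C_0\ge1$ such that the integral of $L$ along a model curve or half-curve is at most $C_0\sum_{l\ge k-1}W(\gamma_l)^216^{-l}$. Moreover $v(0)=0$, and the curve is Lipschitzian if the run is finite.
\end{lemma}

{\it Proof}. On a switching interval both registers are constant, and one of $S^\pm_{j_l}$ vanishes. Between the intervals with numbers $l$ and $l+1$ we have $a=(-1)^lr$ and $\zeta_l=p_l$, since these relations hold at both ends. The same is true on the first and last interpolating pieces. On the constant piece $\dot x=0$. Thus $Q=0$ almost everywhere.

On a switching interval $|dx/dr|\le3$. On the piece following it, $|dx/dr|$ is at most an absolute multiple of $W(\gamma_{l-1})+W(\gamma_{l+1})$, where a missing term is omitted. Here we use $|w|\le\rho_{l-1}$. As $|\dot x|^2dt=\frac23|dx/dr|^2r^{-1/2}dr$, the term $|u|^2$ has the required bound. Finally, $(t^2+|x|^2)|\dot x|^2\le C$. Hence the last term of (\ref{L}) contributes at most $C\lambda^{-1}\theta^{3k/2}\le16^{-k}$. The other assertions are clear from the definition. \qed

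\medskip
By (\ref{glue}), if a complete run exists, then
\begin{equation}\label{upper}
V\le K-1,\qquad\mbox{and}\qquad V\le4C_0W_0^2\ \mbox{ if this run avoids the heavy state}.
\end{equation}

Next we pass from curves to runs. In Lemmas \ref{point}--\ref{cons}, $x$ is an arbitrary half-curve with $J_+(x)\le K$, so that $\int_0^1Q\,dt\le\eta^{6m}$.

\begin{lemma}\label{point}
For $0\le s\le t\le1$ the following hold:
\begin{enumerate}
\item[(i)] $r(t)\ge(1-2\eta)t^{2/3}$ and $r(s)\le(1+5\eta)r(t)$;
\item[(ii)] if $r(t)\ge2r(0)$, then $r(t)\le(1+7\eta)t^{2/3}$;
\item[(iii)] $d(x(t),Z)+d(x(t),Z')\le3\eta r(t)^{5/4}\le4\eta r(t)$;
\item[(iv)] if $(-1)^ka\ge-r/2$ on $[s,t]$, then $|\zeta_k(s)-\zeta_k(t)|\le\eta r(t)^{5/4}$.
\end{enumerate}
\end{lemma}

{\it Proof}. Suppose that $f\ge0$ and $Q\ge(\eta t)^{2D}f^{2m}$ on a measurable set $E\subset[0,1]$. Since $D/m=1/24$ and $m\ge288$, H\"older's inequality gives
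\begin{equation}\label{hold}
\int_Ef\,t^{-5/6}dt\le\eta^{-1/24}\Big(\int_0^1Q\,dt\Big)^{1/(2m)}\|t^{-7/8}\|_{L_{2m/(2m-1)}}\le10\eta^{3-1/24}\le\eta^2 .
\end{equation}
Consider the relatively open set
$$
U=\{t\in[0,1]\mid |r(t)-t^{2/3}|+d(x(t),Z)+d(x(t),Z')>\eta t^{5/6}\}.
$$
It does not contain $1$. On $U$ one of the three summands exceeds $\eta t/3$. From (\ref{loj}) and the inequality
\begin{equation}\label{cube}
|r^3-t^2|\ge\tfrac34t^{4/3}|r-t^{2/3}|
\end{equation}
we get $F\ge(\eta t)^{2D}$ on $U$. So (\ref{hold}) applies with $E=U$ and $f=|\dot x|$.

Let $\pi(t)=\min([t,1]\setminus U)$. This function is nondecreasing, $\pi(t)\ge t$, and $|x(t)-x(\pi(t))|\le\eta^2\pi(t)^{5/6}$. Therefore
$$
|r(t)-\pi(t)^{2/3}|+d(x(t),Z)+d(x(t),Z')\le2\eta\pi(t)^{5/6}.
$$
This gives (i) and (iii). It also shows that $r(t)\le(1+5\eta)r(s)$ whenever $\pi(s)=\pi(t)$.

Assertion (ii) is clear for $t\notin U$. If $[0,t]\subset U$, then $\pi(0)=\pi(t)>0$ and $r(t)<2r(0)$. In the remaining case let $s=\max([0,t]\setminus U)<t$. The function $\pi$ is constant on $(s,t]$, so by continuity $r(t)\le(1+5\eta)r(s)\le(1+7\eta)s^{2/3}$.

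In (iv), the coefficient of $|\dot\zeta_k|^{2m}$ in the last two terms of $Q$ is at least $r^2/4$. By (i) we can apply (\ref{hold}) with $E=[s,t]$ and $f=|\dot\zeta_k|$. \qed

\medskip
Put $\tau_0=1$. Let $\tau_{k+1}$ be the largest $t\in(0,\tau_k]$ with $(-1)^ka(t)\le-r(t)/2$. If there is no such $t$, put $\tau_{k+1}=0$ and $\kappa=k$, and stop. If this never happens, put $\kappa=\infty$. We have $\tau_{k+1}<\tau_k$, and $(-1)^ka\ge-r/2$ on $I_k=[\tau_{k+1},\tau_k]$, with equality at $\tau_{k+1}$ if $k<\kappa$.

\begin{lemma}\label{track}
There is a run of length $\kappa$, called the run of $x$, such that for all finite $k\le\kappa$ the following hold.
\begin{enumerate}
\item[(a)] The vectors $p_l=\zeta_l(\tau_l)$, $l\le k$, satisfy the hypothesis of Lemma \ref{stab} with $\delta=O(\eta)$, and $|\zeta_k(t)-p_k|\le3\eta(\theta/4)^k$ on $I_k$.
\item[(b)] We have $r(\tau_k)=\theta^k(1+O(\omega))$, and $\zeta_k(t)=\theta^k(\xi(\gamma_k)+O(\omega))$ on $I_k$.
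\item[(c)] Let $t\in I_k$, $t>0$, and $(-1)^ka(t)\le0$. Suppose that a factor of $S$ vanishes at a point $\bar x$ with $|\bar x-x(t)|\le4\eta r(t)$. Then this factor is $S_j^-$ for even $k$ and $S_j^+$ for odd $k$, where $j$ takes $\gamma_k$ to a configuration $\gamma'$, and
$$
\zeta_{k+1}(t)=\theta^{k+1}(\xi(\gamma')+O(\omega)),\qquad 2r(t)+|a(t)|=\tfrac52\theta^{k+1}(1+O(\omega)).
$$
\end{enumerate}
\end{lemma}

{\it Proof}. We use induction, with a constant $C_1$ specified below. Assume that $\gamma_0,\dots,\gamma_k$ have been found, that $p_0,\dots,p_k$ satisfy the hypothesis of Lemma \ref{stab} with $\delta=C_1\eta$, and that $|r(\tau_k)-(p_k)_0|\le C_1\eta\theta^k$. This is true for $k=0$.

Since $2^N\eta=\omega$, Lemma \ref{stab} gives (b) at $t=\tau_k$. For small $\omega$ we get $r(\tau_k)\le2\theta^k$ and $r\le3\theta^k$ on $I_k$. Now Lemma \ref{point}(iv) gives (a) and (b).

We prove (c) for even $k$. For odd $k$, exchange $y$ with $z$ and $a$ with $-a$. Since $|a(t)|\le r(t)/2$, we have $|\bar a|<\bar r$. If $S_j^+(\bar x)=0$, then (b) and Lemma \ref{point}(i) give
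$$
\tfrac52\theta^k(1+O(\omega))=\tfrac52\bar z_0=2\bar r+\bar a\le(2+12\eta)r(t)\le2\theta^k(1+O(\omega)),
$$
which is impossible. So the factor is some $S_j^-$. Then $G_j(\bar z)=\bar w^2\ge0$, and $j$ is applicable to $\gamma_k$ by (b) and (\ref{guard}). The equalities $\bar y=A_j\bar z$ and $2\bar r-\bar a=\frac52\bar y_0$ give the rest of (c).

Let $k<\kappa$. By Lemma \ref{point}(iii) we can apply (c) at $t=\tau_{k+1}$, with $\bar x$ a nearest point of $Z$. Put $\gamma_{k+1}=\gamma'$. We have $|\bar x-x(t)|\le12\eta(\theta/4)^k$ and $a(t)=-r(t)/2$. The last two equalities, together with (a), yield
$$
|p_{k+1}-A_jp_k|+|r(\tau_{k+1})-(p_{k+1})_0|\le C_1\eta(\theta/4)^{k+1},
$$
where $C_1$ depends only on $\max_j\|A_j\|$. This closes the induction. \qed

\begin{lemma}\label{cons}
Put $s_k=\theta^{3k/2}/8$ and $c_0=\theta^2/8$.
\begin{enumerate}
\item[(a)] For finite $k\le\kappa$ we have $\tau_k\le2\theta^{3k/2}$. If $k<\kappa$, then $s_k\in I_k$, $\|\dot x\|_\infty\ge16^k/4$, and $r(t)=t^{2/3}(1+O(\eta))$ wherever $r(t)\ge4\theta^{k+1}$.
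\item[(b)] We have $\kappa=\infty$ if and only if $y(0)=z(0)=0$. In this case $v(0)=0$ and $x$ is not Lipschitzian.
\item[(c)] If $\gamma_{k+1}$ is heavy, then $\int_{I_k}|\dot x|^2dt\ge c_0W^216^{-k}$.
\end{enumerate}
\end{lemma}

{\it Proof}. (a) The bound for $\tau_k$ follows from Lemmas \ref{point}(i) and \ref{track}(b). If $k<\kappa$, then $r(0)\le2\theta^{k+1}$, and Lemma \ref{point}(ii) gives the formula for $r$. In particular $\tau_k>s_k>\tau_{k+1}$. On $I_k$ the function $r$ changes by at least $\theta^k/2$, which gives the bound for $\dot x$.

(b) If $\kappa<\infty$, then $\zeta_\kappa(0)\ne0$ by Lemma \ref{track}(b). If $\kappa=\infty$, then $\tau_k\to0$, so $r$, $y$ and $z$ vanish at $0$. By Lemma \ref{point}(iii), $x(0)\in Z'$, and hence $v(0)=0$. By (a), $\dot x$ is unbounded.

(c) Coordinate $1$ of $\zeta_{k+1}$ is at least $\frac34W\theta^{k+1}$ at $\tau_{k+1}$. At $\tau_k$ it is zero if $k=0$. Otherwise it is at most $2W_0\theta^{k-1}\le\frac14W\theta^{k+1}$, because $\tau_k\in I_{k-1}$ and $\gamma_{k-1}$ is light. Apply the Cauchy--Schwarz inequality and (a). \qed

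\begin{lemma}\label{alt}
Let $x$ be an admissible curve with $J(x)\le K$. Either the runs of both its halves are infinite, or both are finite and at least one of them ends with $*$. If $x$ is a solution, it is real analytic for $t\ne0$, and in the second case on all of $[-1,1]$.
\end{lemma}

{\it Proof}. By Lemma \ref{cons}(b), the runs are both infinite or both finite. Suppose they are finite, so that $x(0)\ne0$. Since $v(-1)<0<v(1)$, the function $v$ vanishes at a point of an interval $I_k$ of one of the halves. By Lemma \ref{point}(iii), $y_1$ and $z_1$ are $O(\eta\theta^k)$ at that point. By Lemma \ref{track}(b), this forces $\gamma_k=*$.

Let $x$ be a solution, and take a compact interval on which $(t,x(t))\ne(0,0)$. The last term of (\ref{L}) shows that $\dot x\in L_{2m}$ there. For bounded $x$ the first derivatives of $L$ are bounded by a multiple of $1+|u|^{2m}$. Dominated convergence therefore gives the Euler--Lagrange equation: $p=\nabla_uL$ is absolutely continuous and $\dot p=\nabla_xL$. By (C), the equation $p=\nabla_uL(t,x,u)$ defines $u$ as an analytic function of $(t,x,p)$. So $(x,p)$ solves an analytic differential equation. \qed

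\medskip
{\it End of the proof of Theorem \ref{th2}}. Consider the following program with input $N=2^e$. Its first step chooses a bit $\beta$. The choice $\beta=1$ leads through the heavy state, which is not used otherwise. The program then computes $\varphi_e(e)$. If the computation stops and $e\in H_\beta$, the program exits. If it stops and $e\in H_{1-\beta}$, the program enters a state with no instructions.

Put $K_0=4C_0W_0^2$, choose $W$ so that $c_0W^2\ge K_0+3$, and fix $\omega$. The resulting problem $P_e$ is computable from $e$. A complete run always exists, so $V+1\le K$ by (\ref{upper}).

If $e\notin H_0\cup H_1$, no run reaches $*$. By Lemmas \ref{alt} and \ref{cons}(b), no admissible curve with $J\le K$ is Lipschitzian. This is assertion 2.

If $e\in H_\beta$, there is no infinite run. By Lemma \ref{alt} all solutions are analytic, and each admissible curve with $J\le K$ has a half whose run reaches $*$. This run chooses $\beta$ and has length at least $T(e)+2$. Lemma \ref{cons}(a) gives assertion 1. Assertion 3 follows from (\ref{upper}) if $\beta=0$, and from Lemma \ref{cons}(c) with $k=0$ if $\beta=1$. \qed

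\subsection{Proof of Theorem \ref{th3}}

To compare different runs we need to redirect a curve at a small cost.

\begin{lemma}\label{surg}
Let $x$ be a half-curve with $J_+(x)\le K$, and let $1\le k<\kappa$. Let $(\gamma'_l)$ be a complete run which agrees with the run of $x$ for $l\le k$. Then there is a half-curve $\tilde x$ with $\tilde v(0)=0$ and
$$
J_+(\tilde x)\le\int_{\tau_k}^1L(t,x,\dot x)\,dt+2C_0\sum_{l\ge k-1}W(\gamma_l')^216^{-l}.
$$
If $(\gamma_l')$ is finite and $x$ is Lipschitzian on $[\tau_k,1]$, then $\tilde x$ is Lipschitzian.
\end{lemma}

{\it Proof}. Let $\tau'$ be the least zero of $a$ in $I_{k-1}$, and put $E=[\tau_k,\tau']$. On $E$ we have $-r/2\le(-1)^{k-1}a\le0$. By Lemma \ref{point}(iv), $\zeta_k=\theta^k(\xi(\gamma_k)+O(\omega))$ on $E$.

Apply Lemma \ref{track}(c) with index $k-1$. Different applicable instructions lead to different states, so only one factor of $S$ has a zero within $4\eta r(t)$ of $x(t)$. This factor, which we denote by $\hat S$, is $S^+_{j_k}$ for even $k$ and $S^-_{j_k}$ for odd $k$. By (\ref{loj}),
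\begin{equation}\label{one}
S\ge c(\eta t)^D\hat S\quad\mbox{on }E.
\end{equation}
The formula for $2r+|a|$ in Lemma \ref{track}(c), together with Lemma \ref{cons}(a), shows that $0.9\,\theta^k\le t^{2/3}\le1.3\,\theta^k$ on $E$ and that $r(\tau')-r(\tau_k)\ge\theta^k/5$.

Let $F(t,x(t))$ attain its minimum $F_0$ over $E$ at $t=\sigma$. By H\"older's inequality,
$$
F_0^{1/(2m)}\,\theta^k/5\le\int_EQ^{1/(2m)}dt\le\eta^3(\tau')^{1-1/(2m)},
$$
so that $F_0\le C\eta^{6m}\sigma^{2m/3-1}$.

Put $p_{k-1}=\zeta_{k-1}(\sigma)$ and define $p_k,p_{k+1},\dots$ by applying the matrices of the run $(\gamma'_l)$. By Lemmas \ref{track}(a) and \ref{stab}, these vectors satisfy (\ref{orbit}). Let $\bar x$ be the corresponding model curve, with the signs of $w(\sigma)$ and $v(\sigma)$. Put $h=(\eta\sigma)^{3D}$. The times in $[\sigma-h,\sigma]$ belong to the first switching interval of $\bar x$.

We estimate $\delta=|x(\sigma)-\bar x(\sigma)|$ coordinate by coordinate. The registers $\zeta_{k-1}$ agree. The difference in $r$ is controlled by (\ref{cube}). The first two terms of $\hat S$ then control the differences in $\zeta_k$ and $a$. The last term of $\hat S$ and the polynomial $R$ control those in $w$ and $v$, since $G_{j_k}(p_{k-1})$ and $y_1^2+z_1^2$ are at least $c\sigma^{4/3}$. Using (\ref{one}), we get
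$$
\delta^2\le C\sigma^{-8/3}\big((r^3-\sigma^2)^2+R+\hat S\big)\le(\eta\sigma)^{-2D}F_0\le C(\eta\sigma)^{-2D}\eta^{6m}\sigma^{2m/3-1}.
$$
As $m=24D$, this implies $\delta/h\le\eta^3$.

Let $\tilde x=x$ on $[\sigma,1]$ and $\tilde x=\bar x$ on $[0,\sigma-h]$. In between put
$$
\tilde x(t)=\bar x(t)+\frac{t-\sigma+h}{h}\,(x(\sigma)-\bar x(\sigma)).
$$
On this middle interval $|\tilde x|\le C\sigma^{2/3}$ and $|\dot{\tilde x}|\le C\sigma^{-1/3}$, and both registers have speed at most $\eta^3$. Also $F(t,\tilde x(t))\le C\delta^2$, because the nonnegative polynomial $F$ vanishes at $(t,\bar x(t))$. Hence
$$
L\le C\sigma^{-2/3}+C\lambda(\delta^2\sigma^{-2m/3}+\eta^{6m})\le C(\eta\sigma)^{-2D}\sigma^{-1}.
$$
The middle interval thus contributes at most $C\eta^D\sigma^{D-1}\le16^{-k}$. Lemma \ref{model} completes the proof. \qed

\medskip
{\it End of the proof of Theorem \ref{th3}}. We have $V=\VL$ if and only if for every integer $i\ge1$ there is a polygon $g$ with $V>J(g)-1/i$. By Lemma \ref{lemB} this is a $\Pi^0_2$ property.

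To prove hardness, take a program which, on input $2^e$, works forever in light states, enumerating the domain of $\varphi_e$. Call this the main run. Each time a new element is found, and never at $\gamma_0$, the program has a second option: to go to the heavy state and from there to $*$. Put $C_2=3\cdot16^4C_0W_0^2$ and choose $W$ with $c_0W^{3/2}\ge2C_2+1$. By (\ref{upper}), $V+1\le K$. In view of Proposition \ref{pr3}, it suffices to show that $V=\VL$ exactly when the domain is infinite.

Suppose the domain is infinite, and take a solution. If its runs are finite, it is Lipschitzian by Lemma \ref{alt}. Otherwise both halves follow the main run, and one of them has action at most $V/2$. Apply Lemma \ref{surg} to this half, with a run that takes the second option after step $k$. We obtain $\VL\le V+O(16^{-k})$ for every $k$, so $\VL=V$.

Suppose the domain is finite. Then the second option is available only at indices not exceeding some $\bar k\ge0$. Let $x$ be a Lipschitzian admissible curve with $J(x)\le K$. By Lemmas \ref{alt} and \ref{cons}(b), the run of one half $x^1$ takes the second option at some $\gamma_k$, $1\le k\le\bar k$. The run of the other half $x^2$ has a finite length $\kappa$. Put $l=\min\{k,\kappa+1\}$ and $\mathcal E=\int_0^{\tau_k}|\dot x^1|^2dt$, where $\tau_k$ refers to $x^1$. We claim that
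$$
\mathcal E\ge c_016^{-k}\max\{W^2,16^{4(k-l)}\}.
$$
The bound with $W^2$ is Lemma \ref{cons}(c), and it suffices if $l=k$. Let $l<k$, so that $\kappa=l-1\le k-2$. Coordinate $0$ of $\zeta_\kappa$ equals $\theta^\kappa(1+O(\omega))$ at $x^2(0)=x^1(0)$, and it is at most $2\theta^{k-1}$ at $x^1(\tau_k)$. So $\mathcal E\ge\theta^{2\kappa-3k/2}/8$, which proves the claim. Taking the geometric mean with weights $3/4$ and $1/4$, we get $\mathcal E\ge c_0W^{3/2}16^{-l}$.

Now use Lemma \ref{surg} to redirect both halves to the main run: $x^1$ at index $k$, and $x^2$ at index $\kappa-2$ if $\kappa\ge3$. By (\ref{glue}),
$$
V/2\le J_+(x^1)-\mathcal E+C_216^{-l},\qquad V/2\le J_+(x^2)+C_216^{-l}.
$$
If $\kappa\le2$, the second inequality follows directly from (\ref{upper}). Adding the inequalities gives $J(x)\ge V+16^{-l}$. Curves with $J>K$ have $J>V+1$. Hence $\VL\ge V+16^{-\bar k}$. \qed

\subsection{Proof of Theorem \ref{th4}}

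Fix an integer $k_0\ge2$ with $3C_016^{-k_0}\le c_0/2$. Take $N=0$ and the following program, which has no exit. At stage $e=0,1,\dots$ it makes $k_0$ idle steps, and then chooses and records a bit $\beta_e$. The choice $\beta_e=1$ leads through the heavy state, which is not used otherwise. The program then performs $e$ steps of each computation $\varphi_i(i)$, $i\le e$. If this reveals some $i\in H_{1-\beta_i}$, it enters a state with no instructions. Otherwise it goes to the next stage.

The infinite runs correspond exactly to the sequences $\beta$ equal to $0$ on $H_0$ and to $1$ on $H_1$. Let $(\hat\gamma_l)$ be the run corresponding to the indicator of $H_1$. Choose $W$ so that $35C_0W_0^2<c_0W^2/2$. By (\ref{upper}), $V+1\le K$.

Let $x$ be admissible with $J(x)\le V+1$. By Lemma \ref{alt} the run $(\gamma_k)$ of its right half is infinite. Put $X_k(x)=\theta^{-k}(\zeta_k(s_k))_1$. By Lemmas \ref{track}(b) and \ref{cons}(a),
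\begin{equation}\label{read}
W(\gamma_k)-\tfrac14\le X_k(x)\le W(\gamma_k)+\tfrac54 .
\end{equation}
The times $s_k$ are rational and the weights are distinct even integers. If $x$ were computable, we could therefore compute the sequence of states, and hence $\beta$. This contradicts Proposition \ref{pr3} and proves assertion 1.

Next we show that both halves of every solution have the run $(\hat\gamma_l)$. By Lemma \ref{cons}(b) and (\ref{glue}), each half has action at least $V/2$, and so exactly $V/2$. Suppose that the run of one half first differs from $(\hat\gamma_l)$ at index $k+1$. Its bits equal $1$ on $H_1$, so at this step it chooses $1$ while $(\hat\gamma_l)$ chooses $0$. Thus $\gamma_{k+1}$ is heavy, whereas $\hat\gamma_l$ is light for $k-1\le l\le k+k_0$. Lemmas \ref{surg} and \ref{cons}(c) give a half-curve with $\tilde v(0)=0$ and
$$
J_+(\tilde x)\le\frac V2+\big(-c_0W^2+35C_0W_0^2+3C_016^{-k_0}W^2\big)16^{-k}<\frac V2 .
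$$
This contradicts (\ref{glue}).

For an index $k$ and a state $q$ consider the grid condition
$$
X_k(x)\notin\big(W_q-\tfrac12,\;W_q+\tfrac32\big).
$$
If $q$ is not the state of $\hat\gamma_k$, then by (\ref{read}) every solution satisfies it. If $q$ is that state, no solution does, and by Proposition \ref{pr1} the infimum of $J$ under this condition exceeds $V$.

Suppose we have an oracle for the set $\{c\in\mathbb Q\mid c<V\}$. Run the algorithm of Lemma \ref{lemB} with this grid condition, in parallel for all states $q$ and all rational $c\ge V$. One of these computations stops, and only the state of $\hat\gamma_k$ can make it stop. So the oracle computes the run $(\hat\gamma_l)$, and with it the set $H_1$ and the halting problem. Conversely, $\{c\in\mathbb Q\mid c<V\}$ is computably enumerable by Lemma \ref{lemB}, and is therefore computable from the halting problem. \qed

\section{Conclusion}

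For polynomial problems that are coercive and strongly convex in the velocity, Lipschitzian regularity can always be confirmed after the fact, but no computable function of the size of the data bounds the Lipschitz constant or the cost of finding the optimal value. Some additional hypothesis, such as (\ref{OS}), is therefore necessary for a priori estimates like those of \cite{OS}, and the failure of (\ref{OS}) at a single point already rules them out. When there is a Lavrentiev gap, the optimal value itself may be non-computable. We have not tried to minimize the dimension or the degree, and our argument does not settle the scalar case $n=1$.

\begin{thebibliography}{99}

\bibitem{AM} Asarin E., Maler O., Achilles and the tortoise climbing up the arithmetical hierarchy, J. Comput. System Sci., V. 57 (1998), 389--398.

\bibitem{BK} Ball J.M., Knowles G., A numerical method for detecting singular minimizers, Numer. Math., V. 51 (1987), 181--197.

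\bibitem{BM} Ball J.M., Mizel V.J., One-dimensional variational problems whose minimizers do not satisfy the Euler--Lagrange equation, Arch. Rational Mech. Anal., V. 90 (1985), 325--388.

\bibitem{BeM} Bettiol P., Mariconda C., Uniform boundedness for the optimal controls of a discontinuous, non-convex Bolza problem, arXiv:2201.06158.

\bibitem{Br} Branicky M.S., Universal computation and other capabilities of hybrid and continuous dynamical systems, Theoret. Comput. Sci., V. 138 (1995), 67--100.

\bibitem{BGH} Buttazzo G., Giaquinta M., Hildebrandt S., One-dimensional Variational Problems, Oxford University Press, 1998.

\bibitem{CO} Carstensen C., Ortner C., Analysis of a class of penalty methods for computing singular minimizers, Comput. Methods Appl. Math., V. 10 (2010), 137--163.

\bibitem{CV} Clarke F.H., Vinter R.B., Regularity properties of solutions to the basic problem in the calculus of variations, Trans. Amer. Math. Soc., V. 289 (1985), 73--98.

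\bibitem{DF} Dal Maso G., Frankowska H., Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois-Reymond necessary conditions, and Hamilton--Jacobi equations, Appl. Math. Optim., V. 48 (2003), 39--66.

\bibitem{Fe} Ferriero A., A direct proof of the Tonelli's partial regularity result, Discrete Contin. Dyn. Syst., V. 32 (2012), 2089--2099.

\bibitem{HKPV} Henzinger T.A., Kopke P.W., Puri A., Varaiya P., What's decidable about hybrid automata?, J. Comput. System Sci., V. 57 (1998), 94--124.

\bibitem{Ko} Korda M., Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.

\bibitem{Lav} Lavrentiev M., Sur quelques probl\`emes du calcul des variations, Ann. Mat. Pura Appl., V. 4 (1927), 7--28.

\bibitem{Li} Li Z., A numerical method for computing singular minimizers, Numer. Math., V. 71 (1995), 317--330.

\bibitem{Man} Mani\`a B., Sopra un esempio di Lavrentieff, Boll. Un. Mat. Ital., V. 13 (1934), 147--153.

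\bibitem{Mar} Mariconda C., Non-occurrence of gap for one-dimensional non autonomous functionals, arXiv:2201.06155.

\bibitem{Mi} Minsky M., Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

\bibitem{OS} Oliveira M., Smirnov G., Explicit bounds for Lipschitz constant of solution to basic problem in calculus of variations, arXiv:1712.04825.

\bibitem{So} Soare R.I., Recursively Enumerable Sets and Degrees, Springer, 1987.

\bibitem{Sp} Specker E., Der Satz vom Maximum in der rekursiven Analysis, in: Constructivity in Mathematics, North-Holland, 1959, 254--265.

\bibitem{Ta} Tarski A., A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

\end{thebibliography}

\end{document}
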